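# Active Learning for Misspecified Contextual Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing which contexts to observe can sharply lower the cost of learning a policy in a stochastic contextual linear bandit. Brunskill, Karmarkar and Li (2026) quantified this gain through a design constant $\mathcal C_{\mathcal B}\le d$, assuming that mean rewards are exactly linear in $d$ features. If the linear model is off by $\zeta$, their algorithm can have regret of order $\sqrt{\mathcal C_{\mathcal B}}\,\zeta$ at every budget. We remove the assumption. We give a polynomial-time algorithm that makes its $T$ queries in one batch, is not told $\zeta$, and has simple regret

$$2\zeta+\tilde O\Big(\sqrt{\mathcal C_{\mathcal B}/T}+\min\big\{\sqrt{\mathcal C_{\mathcal B}}\,\zeta,\ \sqrt\zeta\,(\mathcal C_{\mathcal B}K/T)^{1/4}\big\}\Big),$$

where $K$ is the number of actions. For $\zeta=0$ this recovers their rate, with no burn-in and no dependence on the number of contexts. We also show that every term is necessary. We determine the minimax regret up to universal constants for both batched and adaptive learners, and prove that its limit in $T$ is exactly $2\zeta(1-1/K)$.

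## 1 INTRODUCTION

Personalized decision rules are often learned from an experiment run before deployment. A trial assigns doses to patients, or a platform shows content to users, and the outcomes are turned into a rule for the whole population. When the experimenter also decides who takes part, a few well-chosen participants can replace a much larger random sample.

*Contextual bandits* model this situation. There is a finite context set $\mathcal X$ with a known distribution $p$, an action set $\mathcal A$ of size $K\ge2$, and an unknown mean reward $f(x,a)$. An algorithm observes noisy rewards at $T$ context-action pairs and returns a policy $\hat\pi:\mathcal X\to\mathcal A$, whose *simple regret* is

$$R(\hat\pi)=\mathbb E_{x\sim p}\big[\max_a f(x,a)-f(x,\hat\pi(x))\big].$$

Brunskill, Karmarkar and Li (2026), henceforth BKL, study *active context sampling*, in which the algorithm selects the context as well as the action. Their main theorem requires $f$ to be linear in known features, and they list this as the first limitation of their work. The requirement matters because an active learner measures in one place and predicts in another.

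- **Clinical trials.** Under a linear model, the most informative patients tend to have extreme covariates. These are also the patients for whom a linear response is least credible.
- **Recommendation.** A design may never display an item whose features combine those of other items. Small model errors on the displayed items can add up to a large error on that item.

This leads to the question we study:

> *Can active context sampling keep its instance-dependent rate without magnifying the error of the linear model, and how many samples does this take?*

**Our contributions.**

- We prove a regret bound for **arbitrary bounded mean rewards**, attained by a polynomial-time batched algorithm (Theorem 4.1). The approximation error enters with leading constant one, and the remaining terms vanish as $T$ grows.
- We determine the **minimax regret up to universal constants** as a function of the design constant, the number of actions, the misspecification and the budget (Theorem 5.3). It has an intermediate regime that decays as $T^{-1/4}$.
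- We find the **exact limiting regret**, and show that adaptivity improves the minimax rate by at most a factor of order $(\log K)^{1/4}$.

## 2 RELATED WORK

An instance is a tuple $\mathcal B=(\mathcal X,\mathcal A,\phi,p,\nu,f)$. The known features $\phi(x,a)\in\mathbb R^d\setminus\{0\}$ span $\mathbb R^d$, and $f:\mathcal X\times\mathcal A\to[-1,1]$ is arbitrary. In particular, $R\le2$ for every policy. A query at $(x,a)$ returns $f(x,a)+\eta$ with fresh noise $\eta\sim\nu$, where $\mathbb Ee^{s\eta}\le e^{s^2/2}$ for all $s$. We call $(\mathcal X,\mathcal A,\phi,p)$ the *geometry*, and $\min_\theta\max_{x,a}|f(x,a)-\phi(x,a)^\top\theta|$ the *misspecification*.

For $\lambda\ge0$ and a distribution $w$ on $\mathcal X\times\mathcal A$, define

$$\Sigma_w=\frac\lambda TI+\mathbb E_w[\phi\phi^\top],\qquad \mathcal C_{\mathcal B}=\inf_{w:\,\Sigma_w\succ0}\ \mathbb E_{x\sim p}\max_a\|\phi(x,a)\|^2_{\Sigma_w^{-1}} .$$

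The Kiefer–Wolfowitz theorem gives $\mathcal C_{\mathcal B}\le d$. BKL's Theorem 4.3 assumes $f=\phi^\top\theta^\star$ and $T\ge T_0=\tilde O(d^2)$, and states that $R(\hat\pi)\le\tilde O(\sqrt{\beta\,\mathcal C_{\mathcal B}/T})$ with probability $1-\delta$. With $L=\max\|\phi\|$, their factor $\beta$ has order

$$\min\big\{\log(2T|\mathcal X|K/\delta),\ \ d\log\big(2(1+TL^2/\lambda)/\delta\big)+\lambda\|\theta^\star\|^2\big\}.$$

Finer rates are known in special well-specified settings. Shahverdikondori et al. (2026) find the tight dependence on $p$ for active sampling in tabular problems. Katz-Samuels et al. (2020) and Maiti et al. (2026) analyze pure exploration in linear bandits through Gaussian widths.

The closest earlier result under misspecification $\zeta$ is that of Camilleri et al. (2021). Their robust estimator needs no dimension-dependent burn-in, and has bias at most $\zeta\|v\|_{\Sigma_w^{-1}}$ in direction $v$, apart from regularization. Our first stage is a version of it. The removal of the burn-in and the $\sqrt{\mathcal C_{\mathcal B}}\,\zeta$ branch of our bound should therefore be credited to their technique. The second stage, which removes this bias, and the matching lower bounds are new.

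Other guarantees depend on $d$ rather than $\mathcal C_{\mathcal B}$. Converted to simple regret, and ignoring logarithms, they fall into three groups.

- Linear bandit methods give $\sqrt{d/T}+\sqrt d\,\zeta$ (Lattimore et al., 2020; Takemura et al., 2021). Foster et al. (2020) treat infinite action sets.
- Reductions to regression give $\sqrt{Kd/T}+\sqrt K\zeta$ (Foster and Rakhlin, 2020; Krishnamurthy et al., 2021).
- Agnostic policy search (Agarwal et al., 2014) and disagreement-based regression (Amortila et al., 2024) give $\sqrt{Kd/T}+\zeta$, but require nonconvex optimization.

Our bound improves on these even when $\mathcal C_{\mathcal B}=d$. For $K\le d$ and $\zeta=\sqrt{d/T}$, all three are at least $\sqrt K\zeta$, whereas ours is $\tilde O(K^{1/4}\zeta)$. The contextual methods above do not need control of the contexts, which we use. Maran and Szepesvári (2026) reduce the amplification of $\zeta$ for structured kernels, while we allow arbitrary features.

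Our lower bounds borrow two ideas. Hiding a large reward behind small model errors is due to Du et al. (2020) and Lattimore et al. (2020). Tuning the number of independent $K$-armed problems to the budget goes back to Abe and Long (1999).

## 3 APPROACH OVERVIEW

We first fit the linear model on BKL's design, and then spend the rest of the budget correcting the fit where it affects decisions.

**Notation.** For $v\in\mathbb R^{\mathcal A}$ let $\operatorname{osc}(v)=\max_av_a-\min_av_a$. For a function $g$ on $\mathcal X\times\mathcal A$, define the seminorm $\|g\|_{\rm osc}=\mathbb E_{x\sim p}\operatorname{osc}(g(x,\cdot))$. Given a design $w$ with $\Sigma_w\succ0$, put

$$\psi=\Sigma_w^{-1/2}\phi,\qquad \sigma(x)=\max_a\|\psi(x,a)\|,\qquad S=\mathbb E_{x\sim p}\,\sigma(x).$$

Note that $\mathbb E_w[\psi\psi^\top]\preceq I$ and $\|\psi^\top u\|_{\rm osc}\le2S\|u\|$. We measure the residual $h_\theta=f-\phi^\top\theta$ in two ways:

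$$\zeta_p(\theta)=\|h_\theta\|_{\rm osc},\qquad \zeta_w(\theta)=(\mathbb E_wh_\theta^2)^{1/2}.$$

If $|h_\theta|\le\zeta$ everywhere, then $\zeta_p(\theta)\le2\zeta$ and $\zeta_w(\theta)\le\zeta$.

The seminorm controls regret through a standard observation.

**Lemma 3.1.** *If $\pi(x)\in\arg\max_ag(x,a)$ for every $x$, then $R(\pi)\le\|f-g\|_{\rm osc}$.*

So a policy with regret at most $\zeta_p(\theta)$ exists for every $\theta$. The next result shows that data from BKL's design alone may be unable to find one, whichever estimator is used.

**Proposition 3.2.** *Let $d\ge1$ and $0\le\zeta\le2/\sqrt d$. There is a $d$-dimensional geometry with the following property. For all $T$ and $\lambda$, any algorithm that samples only from a design attaining $\mathcal C_{\mathcal B}$ has expected regret at least $\sqrt d\,\zeta/2$ for some $f$ with misspecification at most $\zeta$. This includes BKL's algorithm when its design problems are solved exactly.*

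The population fit on the design is

$$g=\psi^\top z,\qquad z=\mathbb E_w[\psi f].$$

Its predictions can be off by $S\zeta$. However, the error is generated by a coefficient vector of length at most $\zeta$.

**Lemma 3.3 (Short correction).** *Let $\hat g$ be any function on $\mathcal X\times\mathcal A$, and set $F(u)=\|f-\hat g-\psi^\top u\|_{\rm osc}$. Then $F$ is convex and $2S$-Lipschitz. For every $\theta$, the vector $u_\theta=-\mathbb E_w[\psi h_\theta]$ satisfies*

$$\|u_\theta\|\le\zeta_w(\theta),\qquad F(u_\theta)\le\zeta_p(\theta)+\|\hat g-g\|_{\rm osc}+2S\sqrt{\lambda/T}\,\|\theta\| .$$

We apply this with an estimate $\hat g$ of $g$. The sampling error of $\hat g$ is left uncorrected, since it is already small in $\|\cdot\|_{\rm osc}$. What remains is to minimize a convex function over a ball of radius $\zeta$, and the cost of this does not depend on $d$.

To obtain stochastic subgradients of $F$, we *audit* a random context by querying each of its actions several times. Auditing $n$ contexts leaves an optimization error of about $S\zeta/\sqrt n$ and a noise error of about $\sqrt{nK/T}$. Balancing the two suggests the rate $\sqrt{S\zeta}\,(K/T)^{1/4}$. The next section attains it without knowing $\zeta$.

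## 4 MAIN RESULT

Audited contexts are drawn from a distribution $q$ and receive an importance weight $W$:

$$q(x)=p(x)\,\frac{S+\sigma(x)}{2S},\qquad W(x)=\frac{2S}{S+\sigma(x)}.$$

These satisfy

$$qW=p,\qquad W\le2,\qquad W\sigma\le2S.\tag{1}$$

We use two logarithmic factors,

$$\ell=\log\big(4\min\{K,9^d\}/\delta\big),\qquad \ell'=\log\big(6K\log_2(2T)/\delta\big).$$

---

**Algorithm 1: Fit-and-Audit.** *Input:* the geometry, $T\ge1$, $\lambda\ge0$, $\delta\in(0,1)$.

1. **Design.** Use BKL's semidefinite program (SDP) to find $w$ with $\Sigma_w\succ0$ and $\mathbb E_p\sigma^2\le4\mathcal C_{\mathcal B}$.
2. **Fit.** Query $N=\lceil T/2\rceil$ independent pairs from $w$, and form the robust estimate $\hat g$ of Lemma C.1. If $T<2K$, return the greedy policy of $\hat g$.
3. **Audit.** Let $J\ge0$ be the largest integer with $(J+1)2^JK\le T/2$. For each $j=0,\dots,J$, set
$$n_j=2^j,\quad m_j=2^{J-j},\quad \rho_j=2^{j-J/2}/S,\quad \epsilon_j=\sqrt{2\ell'/m_j},$$
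and do the following with fresh samples.
   - Draw $x_1,\dots,x_{n_j}$ independently from $q$. Query every action $m_j$ times at $x_i$, and let $\hat f_i\in\mathbb R^{\mathcal A}$ hold the averages. Define
   $$\hat L_i(u)=W(x_i)\operatorname{osc}\big(\hat f_i-\hat g(x_i,\cdot)-\psi(x_i,\cdot)^\top u\big).$$
   - Start at $u_1=0$. Obtain $u_{i+1}$ from $u_i$ by a subgradient step on $\hat L_i$ with step size $\rho_j/(4S\sqrt{n_j})$, followed by projection onto $\{\|u\|\le\rho_j\}$.
   - Record $\bar u_j=\frac1{n_j}\sum_iu_i$ and $U_j=\frac1{n_j}\sum_i[\hat L_i(u_i)-\hat L_i(0)]+12\epsilon_j$.
4. **Select.** If every $U_j\ge0$, set $\hat u=0$. Otherwise set $\hat u=\bar u_j$ for the $j$ minimizing $U_j$. Return the greedy policy $\hat\pi$ of $\hat g+\psi^\top\hat u$.

---

**Theorem 4.1.** *For every instance $\mathcal B$ and all $T\ge1$, $\lambda\ge0$, $\delta\in(0,1)$, Algorithm 1 runs in polynomial time and makes at most $T$ queries, none of which depends on an observed reward. With probability at least $1-\delta$, simultaneously for all $\theta\in\mathbb R^d$,*

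$$R(\hat\pi)\le\zeta_p(\theta)+120\sqrt{\frac{\mathcal C_{\mathcal B}(\ell+\lambda\|\theta\|^2)}T}+120\min\left\{\sqrt{\mathcal C_{\mathcal B}}\,\zeta_w(\theta),\ \sqrt{\ell'\zeta_w(\theta)}\Big(\frac{\mathcal C_{\mathcal B}K\log_2(2T)}T\Big)^{1/4}\right\}.$$

*Proof sketch.* The fit satisfies $\|\hat g-g\|_{\rm osc}\le24S\sqrt{\ell/N}$. At each audit level, concentration and the regret bound of gradient descent give

$$F(\bar u_j)-F(0)\le U_j\le\min_{\|u\|\le\rho_j}F(u)-F(0)+28\epsilon_j .$$

The selected correction therefore competes with every level and with making no correction. We compare it with the first level whose radius is at least $\zeta_w(\theta)$, and apply Lemmas 3.3 and 3.1. Appendix C.2 gives the full proof. $\square$

Three features of the theorem deserve comment.

- **The linear case.** If $f=\phi^\top\theta^\star$, only the middle term remains. For the usual scaling $\lambda\|\theta^\star\|^2=O(1)$, this is BKL's bound with $\beta$ reduced to $O(\min\{\log K,d\}+\log(1/\delta))$, and it holds from $T=1$. Some ridge term is needed for general $\lambda$, because $\mathcal C_{\mathcal B}\to0$ as $\lambda\to\infty$.
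- **Errors on rare contexts.** The only term that persists as $T\to\infty$ is $\zeta_p(\theta)$. It averages over $p$, so a rare context counts little even if the design samples it heavily. It also ignores errors shared by all actions of a context.
- **One batch.** The queries in Steps 2 and 3 can be issued together, as in BKL's algorithm.

Taking $\theta$ to be a best uniform approximation gives a sample complexity bound.

**Corollary 4.2.** *Let $\lambda=0$ and suppose the misspecification is at most $\zeta$. Without knowing $\zeta$, Algorithm 1 has regret at most $2\zeta+\varepsilon$ with probability $1-\delta$ once $T\ge T_1$, where*

$$T_1=\tilde O\Big(\frac{\mathcal C_{\mathcal B}}{\varepsilon^2}+\frac{\mathcal C_{\mathcal B}K\zeta^2}{\varepsilon^4}\Big).$$

## 5 BATCHED VS ADAPTIVE SAMPLING

We now show that the $T^{-1/4}$ term and its dependence on $K$ are unavoidable. In this section $\lambda=0$ and $\nu=\mathcal N(0,1)$. A learner is *batched* if it chooses all its queries, possibly at random, before seeing any reward. An *adaptive* learner is unrestricted. Put

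$$\kappa=K\log K\ \text{ for batched learners},\qquad \kappa=K\ \text{ for adaptive learners}.$$

**Definition 5.1.** For an integer $n\ge1$ and $\tau>0$, the geometry $\mathcal G_{n,\tau}$ has actions $[K]$ and features in $\mathbb R^{nK}$, with standard basis $(e_{i,a})$. Its contexts form $n$ blocks. Block $i$ contains:

- one *target* context $i$, with $p(i)=1/n$ and $\phi(i,a)=e_{i,a}$;
- for each $s\in\{\pm1\}^K$, a *probe* context of probability zero, all of whose actions have feature $\tau\sum_as_ae_{i,a}$.

For $\Delta\in(0,1]$ and $b\in[K]^n$, let $\theta_b=\Delta\sum_ie_{i,b_i}$. The *linear* reward is $\phi^\top\theta_b$. The *hidden* reward equals $\phi^\top\theta_b$ on targets and $0$ on probes.

Under the linear reward, one probe gives information about all $K$ actions of its target. The hidden reward makes the probes useless and has misspecification at most $\tau\Delta$. A learner must then solve $n$ separate $K$-armed problems.

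**Lemma 5.2.** *The geometry $\mathcal G_{n,\tau}$ has $\mathcal C_{\mathcal B}\le n/\tau^2$. For uniformly random $b$, every learner has expected regret at least $\Delta/10$ in each of the following cases:*

1. *the reward is linear, $\tau=1$ and $\Delta^2\le0.8\,n\log K/T$;*
2. *the reward is hidden and $\Delta^2\le n\kappa/(30T)$.*

For either class of learners, define the minimax regret

$$\mathfrak R(C,K,\zeta,T)=\sup_{\text{geometry}}\ \inf_{\text{learner}}\ \sup_f\ \mathbb E\,R(\hat\pi).$$

The geometry has $K$ actions and $\mathcal C_{\mathcal B}\le C$, and $f$ has misspecification at most $\zeta$. The learner may depend on $\zeta$.

**Theorem 5.3.** *For all $C\ge1$, $K\ge2$, $\zeta\in[0,1]$ and $T\ge1$, and for both classes of learners,*

$$\mathfrak R(C,K,\zeta,T)\asymp\min\left\{1,\ \ \zeta+\sqrt{\frac{C\log K}T}+\min\Big\{\sqrt C\,\zeta,\ \sqrt\zeta\Big(\frac{C\kappa}T\Big)^{1/4}\Big\}\right\},$$

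*where $\asymp$ hides only universal constants. Moreover,*

$$\lim_{T\to\infty}\mathfrak R(C,K,\zeta,T)=2\zeta(1-1/K).$$

*All upper bounds are attained in polynomial time.*

When $K\ge C$, the rate has four regimes. The table omits logarithms and the cap at $1$.

| Budget | Minimax regret |
|---|---|
| $T\le\zeta^{-2}$ | $\sqrt{C/T}$ |
| $\zeta^{-2}\le T\le K/(C\zeta^2)$ | $\sqrt C\,\zeta$ |
| $K/(C\zeta^2)\le T\le CK/\zeta^2$ | $\sqrt\zeta\,(CK/T)^{1/4}$ |
| $T\ge CK/\zeta^2$ | $\zeta$ |

Hidden rewards have $\zeta_p(\theta_b)=0$. The last term of Theorem 4.1 is therefore needed, up to logarithms, even when the first term vanishes.

## 6 DISCUSSION

The design constant of BKL continues to govern active context sampling when rewards are not linear. For $\mathcal C_{\mathcal B}\ge1$, about $\mathcal C_{\mathcal B}K/\zeta^2$ queries bring the regret down to the order of the model error, and this many are necessary in the worst case.

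Our results have three limitations. First, an audit queries the same context repeatedly. BKL's model allows this, and it is realistic when a context is a subpopulation or a simulator state, but not when it is one person who can be treated once. Second, Theorem 5.3 is tight over all geometries with a given design constant, and a particular geometry may be easier. Third, the constant-factor upper bounds use $\zeta$, while Algorithm 1 pays logarithmic factors for not knowing it. We have not optimized constants or run experiments.

## A ORGANIZATION OF THE APPENDIX

Appendix B extends the lower bound to geometries of bounded dimension. Appendix C lists the standard tools we use and proves every statement of the main body.

## B ADDITIONAL THEORETICAL RESULTS

The $T^{-1/4}$ regime requires neither a large dimension nor contexts of probability zero.

**Proposition B.1.** *In the setting of Section 5, let $d\ge6\log K$, $C=d/(6\log K)$ and $\zeta\in(0,1]$. There is a geometry of dimension at most $d$, with uniform $p$, on which every learner has expected regret at least $\Delta/10$ for some $f$ with misspecification at most $\zeta$, where*

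$$\Delta=\min\Big\{1,\ \sqrt C\,\zeta,\ \sqrt\zeta\,\Big(\frac{C\kappa}{60T}\Big)^{1/4}\Big\}.\tag{2}$$

*Proof.* Put $\tau=\zeta/\Delta$ and $n=\lfloor C\tau^2\rfloor$. By (2), $C\tau^2\ge1$. Hence

$$\frac{C\tau^2}2\le n\le C\tau^2,\qquad \frac{n\kappa}{30T}\ge\frac{C\zeta^2\kappa}{60T\Delta^2}\ge\Delta^2.\tag{3}$$

If $\tau>1$, then $\Delta<\zeta$, and the one-dimensional instance in Appendix C.3 with $2T$ contexts suffices.

Otherwise let $d_0=\lceil4\tau^{-2}\log K\rceil\le6\tau^{-2}\log K$. Draw $v_1,\dots,v_K$ independently and uniformly from $\{\pm d_0^{-1/2}\}^{d_0}$. For $a\ne a'$, Hoeffding's inequality gives $\mathbb P(|v_a^\top v_{a'}|>\tau)\le2K^{-2}$. So some choice has all these inner products at most $\tau$ in absolute value.

Use $n$ equally likely contexts with $\phi(i,a)=e_i\otimes v_a$, restricted to their span. The dimension is at most $nd_0\le d$. The reward $f(i,a)=\Delta\mathbf 1[a=b_i]$ is within $\tau\Delta=\zeta$ of the linear function with parameter $\Delta\sum_ie_i\otimes v_{b_i}$. It coincides with the hidden reward on the targets of $\mathcal G_{n,\tau}$. A learner for the new geometry is thus a learner for $\mathcal G_{n,\tau}$ that never uses probes, and Lemma 5.2(2) applies by (3). $\square$

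## C OMITTED PROOFS

### C.1 Standard results

**(F1) Online gradient descent** (Zinkevich, 2003). Let $L_1,\dots,L_n$ be convex and $G$-Lipschitz on $\mathbb R^d$. Run projected subgradient descent on $\{\|u\|\le\rho\}$ from $u_1=0$ with step size $\rho/(G\sqrt n)$. Then $\frac1n\sum_i[L_i(u_i)-L_i(u)]\le G\rho/\sqrt n$ for all $\|u\|\le\rho$. This holds even if $L_i$ depends on $u_i$.

**(F2) Azuma–Hoeffding.** Let $Y_1,\dots,Y_n\in[-B,B]$ be adapted to a filtration. For either sign, $\pm\frac1n\sum_i(Y_i-\mathbb E[Y_i\mid\text{past}])$ exceeds $B\sqrt{2t/n}$ with probability at most $e^{-t}$.

**(F3) MOSS** (Audibert and Bubeck, 2009; Lattimore and Szepesvári, 2020, Theorem 9.1). On a $K$-armed bandit with 1-subgaussian noise and gaps $\Delta_a$, MOSS has expected cumulative regret at most $39\sqrt{KM}+\sum_a\Delta_a$ after $M$ rounds.

**(F4) Divergence decomposition** (Lattimore and Szepesvári, 2020, Lemma 15.1). Let $P_f$ be the law of a learner's transcript under mean reward $f$ and standard Gaussian noise. Then $\mathrm{KL}(P_f\|P_{f'})=\frac12\mathbb E_f\sum_t(f-f')(x_t,a_t)^2$.

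### C.2 Proof of Theorem 4.1

*Proof of Lemma 3.1.* Let $a^\star$ be optimal at $x$. Since $g(x,\pi(x))\ge g(x,a^\star)$,

$$f(x,a^\star)-f(x,\pi(x))\le(f-g)(x,a^\star)-(f-g)(x,\pi(x))\le\operatorname{osc}((f-g)(x,\cdot)).$$

Average over $x\sim p$. $\square$

*Proof of Lemma 3.3.* The function $F$ is a seminorm of an affine function of $u$, and $\|\psi^\top u\|_{\rm osc}\le2S\|u\|$. This gives convexity and the Lipschitz bound. For a unit vector $v$,

$$|v^\top u_\theta|\le\big(\mathbb E_w(v^\top\psi)^2\big)^{1/2}\zeta_w(\theta)\le\zeta_w(\theta).$$

Let $r=(\lambda/T)\Sigma_w^{-1/2}\theta$. Since $\Sigma_w\succeq(\lambda/T)I$, we have $\|r\|\le\sqrt{\lambda/T}\,\|\theta\|$. Substituting $f=h_\theta+\phi^\top\theta$ into the definition of $z$ gives $z=-u_\theta+\Sigma_w^{1/2}\theta-r$. Hence $g+\psi^\top u_\theta=\phi^\top\theta-\psi^\top r$, and

$$f-\hat g-\psi^\top u_\theta=h_\theta+(g-\hat g)+\psi^\top r.\tag{4}$$

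The triangle inequality finishes the proof. $\square$

**Computing the design.** BKL's SDP minimizes $\sum_xp(x)t(x)$ over distributions $w'$ and numbers $t(x)$, subject to

$$\begin{pmatrix}t(x)&\phi(x,a)^\top\\ \phi(x,a)&\Sigma_{w'}\end{pmatrix}\succeq0\quad\text{for all }(x,a).$$

By Schur complements its value is at most $\mathcal C_{\mathcal B}$. Take a 2-approximate solution, and let $w$ be the average of $w'$ and the uniform distribution. Then $\Sigma_w\succ0$ and $\phi(x,a)\phi(x,a)^\top\preceq t(x)\Sigma_{w'}\preceq2t(x)\Sigma_w$. So $\sigma(x)^2\le2t(x)$, which gives $\mathbb E_p\sigma^2\le4\mathcal C_{\mathcal B}$ and

$$S\le2\sqrt{\mathcal C_{\mathcal B}}.\tag{5}$$

**The fit.** Following Camilleri et al. (2021), we apply a robust mean estimator in each direction of interest. We use the influence function of Catoni (2012).

**Lemma C.1.** *From $N$ independent queries drawn from $w$, one can compute in polynomial time a function $\hat g$ such that $\|\hat g-g\|_{\rm osc}\le24S\sqrt{\ell/N}$ with probability at least $1-\delta/2$. The same bound holds in expectation.*

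*Proof.* Let $r_t$ be the observed rewards and $Z_t=\psi(x_t,a_t)r_t$. Then $\mathbb EZ_t=z$. Since $\mathbb E[r_t^2\mid x_t,a_t]\le2$, we have $\mathbb E(v^\top Z_t)^2\le2$ whenever $\|v\|\le1$.

The odd function $\chi(y)=\operatorname{sign}(y)\log(1+|y|+y^2/2)$ satisfies $e^{\chi(y)}\le1+y+y^2/2$ for all $y$, because $(1+y+y^2/2)(1-y+y^2/2)\ge1$. Put $s=\sqrt{\ell/N}$ and

$$\hat\mu(v)=\frac1{sN}\sum_t\chi(s\,v^\top Z_t).$$

For $\|v\|\le1$ we get $\mathbb Ee^{\pm\chi(sv^\top Z_t)}\le e^{\pm sv^\top z+s^2}$. By independence, $\mathbb Ee^{\pm sN(\hat\mu(v)-v^\top z)}\le e^\ell$.

Let $V$ be any fixed set of at most $\min\{K,9^d\}$ vectors in the unit ball, and write $e_V=\max_{v\in V}|\hat\mu(v)-v^\top z|$. Summing over $V$ and both signs gives

$$\mathbb Ee^{sNe_V}\le2|V|e^\ell\le\tfrac\delta2e^{2\ell}.$$

By convexity, the bound $\frac\delta2e^{2\ell}$ also holds for any fixed convex combination $\bar e$ of such variables. Markov's inequality gives $\mathbb P(\bar e>2s)\le\delta/2$, and Jensen's inequality gives $\mathbb E\bar e\le2s$. It remains to construct $\hat g$ with $\|\hat g-g\|_{\rm osc}\le12S\bar e$ for some such $\bar e$.

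*Case $K\le9^d$.* Let $V_x=\{\psi(x,a)/\sigma(x):a\in\mathcal A\}$ and $\hat g(x,a)=\sigma(x)\,\hat\mu(\psi(x,a)/\sigma(x))$. Then $\|\hat g-g\|_{\rm osc}\le2S\bar e$ for $\bar e=\sum_xp(x)\sigma(x)e_{V_x}/S$.

*Case $K>9^d$.* Let $V=\frac23\{v\in d^{-1/2}\mathbb Z^d:\|v\|\le3/2\}$. The cubes of side $d^{-1/2}$ centered at these lattice points have disjoint interiors and lie in the ball of radius 2. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so $|V|\le(2\sqrt{2\pi e})^d\le9^d<K$. Every unit vector is within $1/2$ of one of the lattice points, so $\max_{v\in V}v^\top y\ge\|y\|/3$ for all $y$.

Let $\hat z$ minimize $\max_{v\in V}|\hat\mu(v)-v^\top\hat z|$. This is a linear program of polynomial size. Then $\max_{v\in V}|v^\top(\hat z-z)|\le2e_V$, so $\|\hat z-z\|\le6e_V$. Thus $\hat g=\psi^\top\hat z$ satisfies $\|\hat g-g\|_{\rm osc}\le12Se_V$. $\square$

**The audit.** The next lemma is an online-to-batch argument in the manner of Cesa-Bianchi et al. (2004).

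**Lemma C.2.** *Let $T\ge2K$. Conditionally on $\hat g$, with probability at least $1-\delta/2$,*

$$F(\hat u)\le F(0)\qquad\text{and}\qquad F(\hat u)\le\min_{\|u\|\le\rho_j}F(u)+28\epsilon_j\quad\text{for all }j=0,\dots,J.$$

*Proof.* Fix a level $j$ and drop its index. Let $L_i$ be $\hat L_i$ with $f(x_i,\cdot)$ in place of $\hat f_i$. By (1), both functions are convex and $4S$-Lipschitz, and $\mathbb EL_i(u)=F(u)$ for each fixed $u$. The parameters satisfy

$$4S\rho/\sqrt n=4/\sqrt m\le4\epsilon.\tag{6}$$

Write $D_i(u)=L_i(u)-L_i(0)$ and $\hat D_i(u)=\hat L_i(u)-\hat L_i(0)$. With $\xi_i=\|\hat f_i-f(x_i,\cdot)\|_\infty$, we have $|\hat D_i(u)-D_i(u)|\le8\xi_i$ for all $u$. Let $u^*$ minimize $F$ on the ball of radius $\rho$. Consider the three events

$$\frac1n\sum_i\xi_i\le\epsilon,\qquad \frac1n\sum_i[F(u_i)-F(0)-D_i(u_i)]\le4\epsilon,\qquad \frac1n\sum_iD_i(u^*)\le F(u^*)-F(0)+4\epsilon .$$

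We have $\mathbb Ee^{t\xi_i}\le2Ke^{t^2/(2m)}$, and by convexity the average of the $\xi_i$ obeys the same bound. Taking $t=m\epsilon$ shows that the first event fails with probability at most $2Ke^{-\ell'}$.

For the other two, note that $u_i$ is determined before $x_i$ is used and that $|D_i|\le4S\rho$ on the ball. Also $4S\rho\sqrt{2\ell'/n}=4\epsilon$. So each fails with probability at most $e^{-\ell'}$ by (F2). There are at most $\log_2(2T)$ levels and $2K+2\le3K$. Hence all events hold at all levels with probability at least $1-\delta/2$.

On these events, convexity of $F$ gives

$$F(\bar u)-F(0)\le\frac1n\sum_iD_i(u_i)+4\epsilon\le\frac1n\sum_i\hat D_i(u_i)+12\epsilon=U.$$

By (F1) and (6),

$$U\le\frac1n\sum_i\hat D_i(u^*)+16\epsilon\le F(u^*)-F(0)+28\epsilon .$$

Step 4 ensures $F(\hat u)-F(0)\le\min\{0,\min_jU_j\}$, which proves both claims. $\square$

*Proof of Theorem 4.1.* Each audit level uses $2^JK$ queries, so the total is at most $T$. The query locations depend only on $w$, $q$ and internal randomness. The computation consists of one SDP, the estimator of Lemma C.1 and at most $T$ subgradient steps.

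Assume that the events of Lemma C.1 and, if $T\ge2K$, of Lemma C.2 hold. They do not depend on $\theta$. Fix $\theta$ and put

$$y=S\zeta_w(\theta),\qquad E=\zeta_p(\theta)+24S\sqrt{2\ell/T}+2S\sqrt{\lambda/T}\,\|\theta\| .$$

Lemma 3.3 gives $F(u_\theta)\le E$ and $S\|u_\theta\|\le y$. By Lemma 3.1 and the Lipschitz bound,

$$R(\hat\pi)\le F(0)\le E+2y.\tag{7}$$

We claim that also

$$R(\hat\pi)\le E+80\sqrt{\ell'y}\,\big(K\log_2(2T)/T\big)^{1/4}.\tag{8}$$

If $T<2K$, then (7) and $R\le2$ give $R(\hat\pi)\le E+2\sqrt y$, which implies (8). For $T\ge2K$, we first show that $R(\hat\pi)\le E+56\sqrt{\ell'y}\,2^{-J/4}$.

- If $y\le2^{-J/2}$, then $2y\le2\sqrt y\,2^{-J/4}$, and (7) applies.
- If $2^{-J/2}<y\le2^{J/2}$, take the smallest $j$ with $y\le2^{j-J/2}$. Then $j\le J$, $\|u_\theta\|\le\rho_j$ and $2^{j-J}<2y\,2^{-J/2}$. Lemma C.2 gives $F(\hat u)\le E+28\epsilon_j\le E+56\sqrt{\ell'y}\,2^{-J/4}$.
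- If $y>2^{J/2}$, the claimed bound exceeds 2.

Maximality of $J$ gives $2^{-J}<4K(J+2)/T$, and $2^J\le T/4$ gives $J+2\le\log_2T$. Since $56\cdot4^{1/4}<80$, (8) follows. Substituting (5) into (7) and (8) proves the theorem. $\square$

### C.3 Lower bounds in Theorem 5.3

*Proof of Lemma 5.2.* The uniform design on probes has $\Sigma_w=(\tau^2/n)I$, which gives $\mathcal C_{\mathcal B}\le n/\tau^2$.

Write $f_b$ for the reward under consideration. Let $P$ be the joint law of $b$, the transcript and the output. Put $\alpha_i=P(\hat\pi(i)=b_i)$ and $\bar\alpha=\frac1n\sum_i\alpha_i$. The expected regret is $\Delta(1-\bar\alpha)$, so it suffices to prove $\bar\alpha\le0.9$.

Let $Q_i$ be the corresponding joint law when all mean rewards in block $i$ are set to zero. Under $Q_i$, the index $b_i$ is independent of the transcript and output, so $Q_i(\hat\pi(i)=b_i)=1/K$. Let $\mathrm{kl}$ denote binary relative entropy. Convexity, data processing and (F4) give

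$$n\,\mathrm{kl}(\bar\alpha,1/K)\le\sum_i\mathrm{KL}(P\|Q_i)=\frac12\,\mathbb E_P\sum_tf_b(x_t,a_t)^2.$$

If $\bar\alpha>0.9$, the binary entropy of $\bar\alpha$ is below $0.33$, and so $\mathrm{kl}(\bar\alpha,1/K)\ge0.9\log K-0.33>0.4\log K$. It is therefore enough that

$$\mathbb E_P\sum_tf_b(x_t,a_t)^2\le0.8\,n\log K .$$

In case 1, the left side is at most $T\Delta^2$. In case 2 with a batched learner, the queries are independent of $b$, so it is at most $T\Delta^2/K$. Both bounds suffice.

It remains to treat case 2 with an adaptive learner. Let $T_i$ count the queries to target $i$, and put $t_0=10T/n$. In every run, at most $n/10$ targets have $T_i>t_0$.

Fix $i$ and modify the learner as follows. Just before a query that would make $T_i>t_0$, it switches to querying a probe for the remaining rounds and outputs a fixed policy. Let $P'$ and $Q_i'$ be the laws for the modified learner. The two learners agree when $T_i\le t_0$, so

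$$\alpha_i\le P(T_i>t_0)+P'(\hat\pi(i)=b_i).$$

Under $Q_i'$, the pair $(i,b_i)$ is queried at most $t_0/K$ times in expectation. By (F4), $\mathrm{KL}(Q_i'\|P')\le\Delta^2t_0/(2K)\le1/6$. Pinsker's inequality gives $P'(\hat\pi(i)=b_i)\le1/K+\sqrt{1/12}$. Averaging over $i$ yields $\bar\alpha\le0.1+0.5+\sqrt{1/12}<0.9$. $\square$

We now obtain each term of the rate from its own geometry.

**The statistical term.** Use linear rewards with $\tau=1$, $n=\lfloor C\rfloor\ge C/2$ and $\Delta=\min\{1,\sqrt{0.4\,C\log K/T}\}$. Lemma 5.2(1) gives $\mathfrak R\ge\Delta/10$.

**The amplification term.** For $\zeta>0$, define $\Delta$ by (2), and put $\tau=\zeta/\Delta$ and $n=\lfloor C\tau^2\rfloor$. The inequalities (3) hold for any $C\ge1$. They show that $\mathcal C_{\mathcal B}\le C$ and that Lemma 5.2(2) applies. Hidden rewards have misspecification at most $\tau\Delta=\zeta$, so $\mathfrak R\ge\Delta/10$.

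**The constant term.** Take $d=1$, $\phi\equiv1$ and $n$ equally likely contexts, so that $\mathcal C_{\mathcal B}=1$. For uniform $b\in[K]^n$, let $f(i,a)=\zeta$ if $a=b_i$ and $f(i,a)=-\zeta$ otherwise. The choice $\theta=0$ shows that the misspecification is at most $\zeta$. At least $n-T$ contexts are never queried, and their indices $b_i$ remain uniform given the transcript. The expected regret is thus at least $2\zeta(1-1/K)(1-T/n)$. Letting $n\to\infty$ gives

$$\mathfrak R\ge2\zeta(1-1/K)\ge\zeta.\tag{9}$$

The largest of the three lower bounds is at least their average, which proves the lower bound on the rate.

### C.4 Upper bounds in Theorem 5.3

When $\zeta$ is known, one audit level suffices. A subgradient requires only the actions with the largest and smallest residuals, and finding each is a $K$-armed bandit problem.

**Lemma C.3.** *Fix a context $x$, known offsets $o\in\mathbb R^{\mathcal A}$ and $M\ge K$. With at most $M$ queries at $x$, a learner of either class can find an action whose value $f(x,a)+o_a$ is within $43\sqrt{\kappa/M}$ of the maximum in expectation. The same holds for the minimum. In the batched case the queries do not depend on $o$.*

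*Proof.* A batched learner queries each action $m=\lfloor M/K\rfloor\ge M/(2K)$ times and returns the empirical maximizer. Its expected loss is at most the expected maximum of the $K$ averaged noises, which is at most $\sqrt{2\log K/m}\le2\sqrt{K\log K/M}$.

An adaptive learner first discards actions with $o_a<\max_{a'}o_{a'}-2$. These cannot be optimal, and the remaining gaps are at most 4. It runs MOSS on the shifted rewards and returns the action of a uniformly random round. By (F3), its expected loss is at most $39\sqrt{K/M}+4K/M\le43\sqrt{K/M}$.

For the minimum, negate the rewards and offsets. $\square$

**The rate.** Fix $\theta$ with $|h_\theta|\le\zeta$. Compute $w$ and $\hat g$ as in Algorithm 1 with $\delta=1/2$, so that $\ell\le4\log K$. Lemmas 3.3 and C.1 and (5) give $\|u_\theta\|\le\zeta$ and

$$\mathbb EF(u_\theta)\le E_0:=2\zeta+136\sqrt{C\log K/T}.$$

Put $y=S\zeta$ and $\gamma=\sqrt{\kappa/T}$. Since $R\le2$ and $S\le2\sqrt C$, it suffices to achieve expected regret $E_0+O(\min\{y,\sqrt{y\gamma}\})$.

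If $y\le\gamma$, the greedy policy of $\hat g$ has expected regret at most $E_0+2y$. If $y>\gamma$ and $y\gamma>1/32$, any policy will do. In the remaining case, set

$$n=\lceil y/\gamma\rceil\le2y/\gamma,\qquad M=\lfloor T/(4n)\rfloor .$$

Then $T/(4n)\ge\kappa/(8y\gamma)\ge4\kappa\ge K$. Hence $M\ge K$ and $M\ge\kappa/(16y\gamma)$.

Write $e_u=f-\hat g-\psi^\top u$ and start at $u_1=0$. In step $i=1,\dots,n$, draw $x_i\sim q$. Use Lemma C.3 twice, with fresh queries, to find an approximate maximizer $a_i^+$ and minimizer $a_i^-$ of $e_{u_i}(x_i,\cdot)$. In total this takes at most $2nM\le T/2$ queries. Define

$$L_i(u)=W(x_i)\operatorname{osc}(e_u(x_i,\cdot)),\qquad \tilde L_i(u)=W(x_i)\,[e_u(x_i,a_i^+)-e_u(x_i,a_i^-)].$$

The function $\tilde L_i$ is affine. Its gradient is known and has norm at most $4S$. Update $u_i$ by (F1) applied to $\tilde L_i$, with $\rho=\zeta$.

We have $\tilde L_i\le L_i$ everywhere. Lemma C.3 and $W\le2$ give $\mathbb E[L_i(u_i)-\tilde L_i(u_i)]\le172\sqrt{\kappa/M}$. For the average iterate $\bar u$, it follows that

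$$\begin{aligned}\mathbb EF(\bar u)&\le\frac1n\sum_i\mathbb EL_i(u_i)\\ &\le\frac1n\sum_i\mathbb E\tilde L_i(u_\theta)+\frac{4y}{\sqrt n}+172\sqrt{\frac\kappa M}\ \le\ E_0+692\sqrt{y\gamma}.\end{aligned}$$

By Lemma 3.1, the greedy policy of $\hat g+\psi^\top\bar u$ attains the claimed rate.

**The limit.** The lower bound is (9), and the case $\zeta=0$ follows from the rate. Let $\zeta>0$. Run Algorithm 1 with $\delta=1/T$, replacing $\operatorname{osc}$ by $(\operatorname{osc}-2\zeta)_+$ in $\hat L_i$. Let $F_+$ be $F$ with the same replacement.

The map $t\mapsto(t-2\zeta)_+$ is convex, nondecreasing and 1-Lipschitz. So $F_+$ is convex and $2S$-Lipschitz, and the proof of Lemma C.2 applies to it unchanged. By (4), $F_+(u_\theta)\le\|\hat g-g\|_{\rm osc}$. Since $S\zeta\le2\sqrt C$, only the first two cases in the proof of (8) occur for large $T$. They give $F_+(\hat u)=o(1)$ with probability at least $1-1/T$, uniformly over the geometry and $f$.

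We now randomize the final action. At a context $x$, let $v=\hat g(x,\cdot)+\psi(x,\cdot)^\top\hat u$ and $\omega=\operatorname{osc}(f(x,\cdot)-v)$. Choose $t$ so that the numbers $\mu_a=(v_a-t)_+/(2\zeta)$ sum to one, and draw $\hat\pi(x)\sim\mu$. Then $v_a\le t+2\zeta\mu_a$, with equality whenever $\mu_a>0$.

For an optimal action $a^\star$, we have $f(x,a^\star)-f(x,a)\le v_{a^\star}-v_a+\omega\,\mathbf 1[a\ne a^\star]$. The expected regret at $x$ is therefore at most

$$2\zeta\big(\mu_{a^\star}-\|\mu\|^2\big)+(1-\mu_{a^\star})\,\omega\ \le\ 2\zeta\big(1-\|\mu\|^2\big)+(\omega-2\zeta)_+ .$$

Since $\|\mu\|^2\ge1/K$, averaging over $x$ bounds the regret by $2\zeta(1-1/K)+F_+(\hat u)$. The failure event contributes at most $2/T$. Hence $\mathfrak R\le2\zeta(1-1/K)+o(1)$, which completes the proof of Theorem 5.3. $\square$

### C.5 Proof of Proposition 3.2

Take one context with $d+2$ actions, whose features are $e_1,\dots,e_d$ and $\pm v$, where $v=\mathbf 1/(2\sqrt d)$. Every design satisfies

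$$\max_a\|\phi(a)\|^2_{\Sigma_w^{-1}}\ge\frac{\operatorname{tr}\Sigma_w^{-1}}d\ge\frac d{\operatorname{tr}\Sigma_w}=\frac d{d\lambda/T+1-\frac34w(\{\pm v\})}.$$

The uniform design on $e_1,\dots,e_d$ has value $d/(d\lambda/T+1)$. Hence no optimal design puts mass on $\pm v$. With one context, BKL's smoothing design optimizes this same objective. It is feasible for their constrained problem, so every exact solution of that problem is also optimal.

For $s\in\{\pm1\}$, let $f_s(e_i)=0$ and $f_s(\pm v)=\pm s\sqrt d\,\zeta/2$. This function is within $\zeta$ of the linear function with parameter $s\zeta\mathbf 1$. The observed data have the same law for both signs. Since $f_1+f_{-1}=0$, every action has regret $\sqrt d\,\zeta/2$ on average over $s$. One of the two signs therefore gives expected regret at least $\sqrt d\,\zeta/2$. $\square$
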